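# Profile Inference from Covariances on Reducible Control-Flow Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Profile-guided optimizations need to know how often each jump is taken, while many profilers count only basic blocks. Block counts do not determine jump counts, so profile inference fills the gap with static predictions. We ask whether the missing information is present in the way block counts fluctuate from one profile to the next.

We assume that a profile aggregates a Poisson number of independent calls, that each call follows the same Markov chain, and that block executions are recorded independently at a known rate $p$. On every reducible control-flow graph, the means and covariances of the block counts then determine all expected jump counts, in closed form. On the basic two-entry loop, even their full distribution does not. For reducible graphs of bounded degree and sufficiently long profiles, we give an estimator that reaches expected edge-overlap $1-\varepsilon$ from $O(1/(p\varepsilon)^2)$ profiles. This number does not depend on the size of the function, its loop depth, or its trip counts. It is optimal in the worst case for small $\varepsilon$.

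## 1 INTRODUCTION

Profile inference turns raw execution counts into a flow that a compiler can use. He, Mestre, Pupyrev, Wang, and Yu [2022] identify the step from block counts to jump counts as one of its main difficulties. Their model fits the block counts first, and resolves the remaining freedom with statically predicted branch probabilities.

The difficulty already appears with five blocks. Suppose that the entry branches to $u$ or $u'$, and that each of these branches to the exits $t$ and $t'$. If each of the four blocks runs in half of the calls, then $u$ may jump to $t$ always, never, or with any probability in between. A longer profile does not help.

A data center, however, collects many profiles, one per machine or time window. Suppose we keep them apart instead of adding them up. A window in which $u$ happens to run unusually often also has extra executions of the successor that $u$ prefers. In our model, the covariance of the counts of $u$ and $t$ is proportional to the count of the jump $(u,t)$. This suggests the question that we study:

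> *On which control-flow graphs do the fluctuations of block counts determine the jump counts, and how many profiles are needed?*

### 1.1 Main Challenges

Three things separate the example from a general answer.

- **Covariances have no direction.** Two blocks of a loop fluctuate together whichever of them runs first, and whether or not a jump connects them.
- **Loops amplify noise.** The variance of a block count can be dominated by the trip counts of enclosing loops. A direct inversion of the covariance matrix would therefore give error bounds that depend on the unknown probabilities.
- **Profiles are incomplete.** Only a fraction of the executions is recorded. Some blocks are rarely seen, and *dangling* blocks have no counts at all.

### 1.2 Our Contributions

All results concern the model of Section 2.2.

- On a reducible graph, two moments of the block counts determine every expected jump count (Theorem 3.3). The reason is that reducibility makes the Green matrix of the chain triangular in a basis that depends only on the graph. Dangling blocks are allowed if the entry, the exits, and the loop headers have counts. We then recover the transitions between the non-dangling blocks (Corollary 3.4).
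- Among classes closed under three elementary edits, the reducible graphs form the largest one on which recovery is always possible (Theorem 3.5). In an arbitrary graph, we still recover every jump into a block removed by the standard reduction (Corollary 3.8).
- For reducible graphs without dangling blocks, we give an estimator that solves one small linear program per branch. With out-degree at most $d$, its expected loss in edge-overlap from $k$ profiles is $O(d\rho/(p\sqrt k)+d\chi)$ (Theorem 4.1). The parameter $\rho$ is constant for bounded degrees, and $\chi$ vanishes for long profiles.
- The rate $\rho/(p\sqrt k)$ is optimal in the worst case for two-way branches and small error, however long the profiles are (Theorem 4.4).

Section 2 describes the model. Section 3 treats exact moments, and Section 4 treats finitely many profiles. Sections 5 and 6 discuss related work and limitations.

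## 2 THE INFERENCE PROBLEM

### 2.1 Earlier Approaches and Their Limitations

Block counts leave the jump counts free along *alternating* cycles, whose jumps are traversed alternately forwards and backwards [Ball and Larus 1994]. Al Mamun et al. [2026] found such cycles in 794 of 2,751 graphs produced by GCC, although in none of the graphs taken just before its last optimization pass.

One remedy is to measure jumps directly, with edge counters or hardware branch records. Another is to predict them [Wu and Larus 1994] and combine the prediction with a minimum-cost flow [Levin et al. 2008; He et al. 2022]. The first needs additional measurements, and the second is only as good as the prediction. He et al. justify their quadratic objective by noise that is independent across blocks, and ask for a more realistic noise model. The dependence between blocks is exactly what we use.

### 2.2 Statistical Model

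A control-flow graph $G=(V,E)$ has an entry $s$ with no incoming jumps, and exits with no outgoing jumps. The entry is not an exit, and every block lies on a path from $s$ to an exit. Self-loops are allowed.

We combine the Markov chain and the binomial sampling that appear in Sections 3.4 and 3.3 of He et al. A *call* starts at $s$ and follows unknown branch probabilities $Q(u,v)\ge0$. We assume that it reaches an exit with probability one. A *profile* covers a Poisson number of independent calls, with unknown mean $\lambda>0$. Each block execution is recorded independently with known probability $p\in(0,1]$, and $w(v)$ is the number of recorded executions of $v$. Different profiles are independent and identically distributed.

The *ground truth* consists of the expected numbers of executions per profile, $g(v)$ for blocks and $g(u,v)=g(u)Q(u,v)$ for jumps. A block is *live* if $g(v)>0$. Since $\mathbb E w(v)=pg(v)$, the means reveal which blocks are live.

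**Objective.** For counts $f$ on jumps, write $\|f\|=\sum_{e\in E}|f(e)|$. As in He et al., the *edge-overlap* is
$$\mathrm{ov}(f,g)=\sum_{e\in E}\min\left(\frac{f(e)}{\|f\|},\frac{g(e)}{\|g\|}\right),$$
which we take to be zero if $f=0$. Otherwise $1-\mathrm{ov}(f,g)$ is half the $\ell_1$ distance between the normalized counts. In both cases it is at most $\|f-g\|/\|g\|$.

**Reducibility.** A *region* with *header* $h$ is a set $R\ni h$ of blocks such that every jump from outside $R$ into $R$ ends at $h$. If $s\in R$, we require $h=s$. Thus a header dominates its region.

Start from the partition into single blocks. Suppose that all jumps entering a region $B$ with header $b\neq s$ come from one other region $H$. We may then *merge* $b$: we replace $B$ and $H$ by the region $B\cup H$, which keeps the header of $H$. Denote this header by $h(b)$.

The graph is *reducible* if merges lead to a single region; their order does not affect the outcome. Hecht and Ullman [1972, 1974] proved that each of the following conditions is equivalent to reducibility.

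- **(R1)** Deleting the *back edges*, those whose target dominates their source, leaves an acyclic graph.
- **(R2)** There are no distinct blocks $x,u,v$ with internally disjoint paths from $s$ to $x$, from $x$ to $u$, from $x$ to $v$, from $u$ to $v$, and from $v$ to $u$. Here $x=s$ is allowed.

Targets of back edges are *loop headers*. We fix a maximal sequence of merges and order the blocks by the time at which they are merged. Unmerged blocks come last, ending with $s$. The blocks *later* than $b$ are therefore the headers that remain after $b$ is merged.

## 3 THEORY AND ALGORITHMS

### 3.1 What Covariances Measure

Vectors and matrices are indexed by live blocks, and $e_v$ denotes a unit vector. Let $N=(I-Q)^{-1}$, so that $N(x,v)$ is the expected number of visits to $v$ of a walk started at $x$. Define
$$L=\operatorname{diag}(g)(I-Q),\qquad K=L^{-1}.$$
We call $K$ the *Green matrix*; its entries are $K(x,v)=N(x,v)/g(v)$. Since $L(u,v)=g(u)\mathbf 1[u=v]-g(u,v)$, it suffices to find $K$.

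Let $\pi(v)$ be the probability that a call reaches $v$. Then $g(v)=\lambda N(s,v)=\lambda\pi(v)N(v,v)$. Moreover, $N(x,v)\le N(v,v)$ and $g(v)\ge\lambda\pi(x)N(x,v)$. Hence
$$K(s,v)=\frac1\lambda,\qquad K(v,v)=\frac1{\lambda\pi(v)},\qquad 0\le K(x,v)\le\min\{K(x,x),K(v,v)\}.\tag{1}$$

For vectors $\alpha,\beta$, put
$$\langle\alpha,\beta\rangle=\alpha^T(K+K^T)\beta,\qquad|\alpha|^2=\langle\alpha,\alpha\rangle .$$
We normalize the counts by $Y_v=w(v)/(pg(v))$ and write $Y_\alpha=\sum_v\alpha_vY_v$. The next lemma, a form of the classical formula for visit counts [Kemeny and Snell 1960], says that the moments give the symmetric part of $K$.

**Lemma 3.1.** *For all $\alpha,\beta$,*
$$\langle\alpha,\beta\rangle=\operatorname{Cov}(Y_\alpha,Y_\beta)+\Big(2-\frac1p\Big)\sum_v\frac{\alpha_v\beta_v}{g(v)}.\tag{2}$$
*In particular, $|\alpha|^2\ge\sum_v\alpha_v^2/g(v)$.*

*Proof.* Let $X_v$ count the visits to $v$ in one call. Splitting pairs of visits according to which comes first gives
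$$\lambda\,\mathbb E[X_uX_v]=g(u)N(u,v)+g(v)N(v,u)-\mathbf 1[u=v]\,g(u).$$
Because the number of calls is Poisson, this is the covariance of the exact counts in a profile. Sampling multiplies it by $p^2$ and adds $p(1-p)g(u)$ on the diagonal. Dividing by $p^2g(u)g(v)$ proves (2). The left side of (2) does not depend on $p$, so taking $p=1$ gives the last claim. □

### 3.2 Reducible Graphs

The structure of the graph enters through the following lemma.

**Lemma 3.2.** *Let $R$ be a region with header $h$, and let $\beta$ be supported in $R$ with $\sum_v\beta_v=0$. Then $K\beta$ vanishes at $h$ and outside $R$.*

*Proof.* Let $x=h$ or $x\notin R$, and let $q$ be the probability that a walk from $x$ visits $h$. Every path from $x$ or from $s$ to a block $v\in R$ passes through $h$. Thus $N(x,v)=qN(h,v)$ and $g(v)=\lambda\pi(h)N(h,v)$. It follows that $K(x,v)=q/(\lambda\pi(h))$ does not depend on $v\in R$. □

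For each merged live block $b$, define
$$r_b=e_b-e_{h(b)}.$$
The block $h(b)$ dominates $b$, so it is live too.

**Theorem 3.3.** *Let $G$ be reducible. The means and covariances of the block counts determine the ground truth, and hence the branch probabilities of all live blocks.*

*Explicitly, put $r_s=e_s$, and let $M$ have the columns $r_b$ in the order of the blocks. Obtain $T$ from the matrix $\big(\langle r_a,r_b\rangle\big)_{a,b}$ by halving its diagonal and erasing the entries below it. Then*
$$L=MT^{-1}M^T .$$

*Proof.* The block $h(b)$ is later than $b$, so $M$ is triangular with unit diagonal and is invertible.

Apply Lemma 3.2 to the region created by merging $b$. It shows that $Kr_b$ vanishes at all blocks later than $b$. If $a$ is later than $b$, then $r_a$ is supported on such blocks, and therefore $r_a^TKr_b=0$. So $M^TKM$ is upper triangular.

The sum of this matrix and its transpose is $\big(\langle r_a,r_b\rangle\big)_{a,b}$, which is known by Lemma 3.1. Hence $M^TKM=T$, and inverting gives the formula. □

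### 3.3 Dangling Blocks

Suppose that counts are available only on a set $S$ of blocks. If both arms of a conditional are dangling, no method can tell which arm was taken. We can nevertheless recover the distribution of the entire ordered trace of blocks in $S$.

**Corollary 3.4.** *Let $G$ be reducible, and let $S$ contain the entry, the exits, and the loop headers. The means and covariances of the counts on $S$ determine the distribution of the sequence of blocks of $S$ visited by a call.*

*Proof.* Let $G'$ be the graph on $S$ with a jump $(u,v)$ whenever $G$ has a path from $u$ to $v$ whose interior avoids $S$. The visited sequence is a Markov chain on $G'$, and the counts on $S$ form a profile of this chain. By Theorem 3.3, it suffices to show that $G'$ is reducible.

Fix a topological order of $G$ without its back edges, and consider a path that defines a jump $(u,v)$ of $G'$. Only its last jump can be a back edge. If it is not, then $u$ precedes $v$ in the order. If it is, then $v$ dominates the source of that jump. Either $u=v$, or the path leads from $u$ to this source without meeting $v$. In both cases $v$ dominates $u$ in $G$.

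Every path of $G'$ expands to a walk of $G$ with the same blocks of $S$, so $v$ also dominates $u$ in $G'$. Thus $G'$ satisfies (R1). □

### 3.4 Irreducible Graphs

Let $G^*$ be the two-entry loop with jumps $(s,u),(s,v),(u,v),(v,u),(u,t),(v,t)$. Consider the following edits of a control-flow graph:

1. Pass to a subgraph that is a control-flow graph with the same entry.
2. Bypass a non-exit block that has a single predecessor, which inherits its outgoing jumps.
3. Add a jump from a non-exit block to an old or new exit.

**Theorem 3.5.** *On $G^*$, there are pairs of positive branch probabilities that give identically distributed profiles, while their ground truths have overlap arbitrarily close to zero. Consequently, among classes closed under the three edits, the reducible graphs form the largest one on which the distribution of a profile always determines the ground truth.*

*Proof.* Let $Q$ give probability $1-\eta$ to $(s,u),(u,v),(v,t)$, and probability $\eta$ to the other jumps. Let $Q'$ interchange the two values. A call $s,x_1,\dots,x_j,t$ has the same probability under $Q$ as $s,x_j,\dots,x_1,t$ has under $Q'$. These two calls have the same block counts, so the profiles are identically distributed. As $\eta\to0$, the ground truths concentrate on the paths $s,u,v,t$ and $s,v,u,t$, which share no jump.

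The first and third edits preserve (R2), and the second is a merge. So the reducible graphs are closed under the edits, and Theorem 3.3 applies to them.

Conversely, an irreducible graph contains the configuration forbidden by (R2). Add jumps from its blocks $u$ and $v$ to a new exit, and discard everything else outside the configuration. Then bypass the interiors of the paths, and also $x$ if $x\ne s$. The result is $G^*$. □

### 3.5 One Branch at a Time

The formula of Theorem 3.3 inverts a large matrix. To control statistical errors, we replace it by a small system for each branch. This subsection does not assume that $G$ is reducible.

Fix a live non-exit block $u$ and a live successor $a$. Given a partition into regions, let $a'=a$ if $a$ lies in the region of $u$. Otherwise let $a'$ be the header of the region of $u$. In the second case $a$ is itself a header, since the jump $(u,a)$ enters its region.

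For a merged live successor $b$ of $u$, let $\alpha^-_{ab}$ and $\alpha^+_{ab}$ be the vector $e_u-e_{a'}$ for the partitions just before and just after $b$ is merged. For candidate counts $x=(x_a)$ on the jumps out of $u$, define
$$F_b(x)=\frac{\sum_ax_a\langle\alpha^-_{ab}+\alpha^+_{ab},\,r_b\rangle-2r_b(u)}{|r_b|^2}.\tag{3}$$
This affine function depends only on $G$ and the moments. Finally, let $\varphi_b(y)$ be the probability that a walk started at $y$ visits $b$ before $h(b)$.

**Lemma 3.6.** *The following hold.*

*(i) $\langle\alpha^-_{ab}+\alpha^+_{ab},r_b\rangle=|r_b|^2\big(\varphi_b(u)-\varphi_b(a)\big)$.*

*(ii) $F_b$ vanishes at the true counts $x_a=g(u,a)$.*

*(iii) $g(u,a)\,|\alpha^\pm_{ab}|^2\le4$.*

*Proof.* We omit the subscripts of $\alpha^\pm_{ab}$. Let $\psi=Kr_b$. Since $L\psi=r_b$, we have $\psi=Q\psi$ except at $b$ and $h(b)$. Lemma 3.2 gives $\psi(h(b))=0$. Therefore $\psi=\psi(b)\varphi_b$, where $\psi(b)=r_b^T\psi=|r_b|^2/2$.

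(i) Before the merge, $b$ and $h(b)$ are both headers, while $\alpha^-$ has sum zero and is supported in one region. Lemma 3.2 gives $r_b^TK\alpha^-=0$.

The merge changes $a'$, if at all, from $b$ to $h(b)$ or from $h(b)$ to $b$. So $\alpha^+-\alpha^-$ is a multiple of $r_b$, and
$$r_b^TK\alpha^+=r_b^TK(\alpha^+-\alpha^-)=(\alpha^+-\alpha^-)^T\psi .$$
Adding the terms, we obtain $\langle\alpha^-+\alpha^+,r_b\rangle=2(\alpha^+)^T\psi$.

After the merge, either $a'=a$, or both $a$ and $a'$ are headers and $\psi$ vanishes at both. In either case $(\alpha^+)^T\psi=\psi(u)-\psi(a)$, which proves (i).

(ii) Row $u$ of $L\psi=r_b$ reads $\sum_ag(u,a)(\psi(u)-\psi(a))=r_b(u)$. Now apply (i).

(iii) Let $\alpha=e_u-e_{a'}$ be either vector, and let $\omega=K\alpha$. Lemma 3.2 gives $\omega(a')=\omega(a)$, so $|\alpha|^2/2=\alpha^T\omega=\omega(u)-\omega(a)$. The count of each block is at least its total inflow and at least its total outflow. Hence
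$$\frac{|\alpha|^2}2=\omega^TL\omega\ge\frac12\sum_{(y,z)}g(y,z)\big(\omega(y)-\omega(z)\big)^2\ge\frac{g(u,a)}2\Big(\frac{|\alpha|^2}2\Big)^2 ,$$
which proves (iii). □

The resulting system is well conditioned for all branch probabilities.

**Lemma 3.7.** *For every set $A$ of merged live blocks and every $\delta\in\mathbb R^A$,*
$$\sum_{a\in A}|\delta_a|\le2\sum_{b\in A}\Big|\sum_{a\in A}\delta_a\varphi_b(a)\Big| .$$

*Proof.* Call $b$ a *record* of a walk if the walk visits $b$ before any block later than $b$. The block $h(b)$ is later than $b$, and every path from a later block to $b$ passes through $h(b)$. Thus $\varphi_b(a)$ is the probability that $b$ is a record of the walk from $a$.

Let $P(a,b)$ be the probability that $b$ is the first record in $A$ after the starting block $a$. When a walk first reaches a record, all blocks seen before are earlier than that record. Its subsequent records are therefore those of the walk restarted there. By the strong Markov property, the matrix $\Phi(a,b)=\varphi_b(a)$ satisfies $\Phi=I+P\Phi$.

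Hence $\delta^T=\delta^T\Phi(I-P)$. The rows of $P$ are nonnegative and sum to at most one, which gives the bound. □

**Corollary 3.8.** *In any control-flow graph, the means and covariances of the block counts determine $g(u,b)$ for every jump whose target $b$ is merged.*

*Proof.* We may assume that $u$ and $b$ are live. Take two models with the same moments, and let $\delta_a$ be the difference of their values of $g(u,a)$. Then $\sum_a\delta_a=0$. Lemma 3.6 gives $\sum_a\delta_a\varphi_b(a)=0$ for every merged live successor $b$, with $\varphi_b$ taken in the first model. An unmerged $a$ is later than $b$, so $\varphi_b(a)=0$. By Lemma 3.7, $\delta$ vanishes on the merged successors. □

## 4 FINITELY MANY PROFILES

In this section $G$ is reducible, has no dangling blocks, and has out-degree at most $d$. All implicit constants are absolute.

A block is *warm* if $p\lambda\pi(v)\ge2$, and *cold* otherwise. Our bound involves two parameters:
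$$\rho=\frac1{\|g\|}\sum_{(u,v)\in E}\sqrt{g(u)g(v)},\qquad\chi=\frac1{\|g\|}\sum_{v\text{ cold}}g(v).$$
For fixed $G$, $Q$, and $p$, we have $\chi=0$ once $\lambda$ is large enough. If all in-degrees are at most $\Delta$, then $1\le\rho\le2\sqrt{d\Delta}$. The upper bound follows from the Cauchy–Schwarz inequality and $\sum_vg(v)=\lambda+\|g\|\le2\|g\|$.

### 4.1 The Estimator

Given profiles $w^1,\dots,w^k$, define
$$\hat g(v)=\frac1{pk}\sum_iw^i(v),\qquad\hat Y^i_\alpha=\sum_v\frac{\alpha_vw^i(v)}{p\hat g(v)} .$$
For vectors with sum zero, we estimate (2) by
$$[\alpha,\beta]=\frac1k\sum_i\hat Y^i_\alpha\hat Y^i_\beta+\Big(2-\frac1p\Big)\sum_v\frac{\alpha_v\beta_v}{\hat g(v)} .$$
Sums over $v$ run over the supports of the vectors. Let $\hat F_b$ be the function (3) with every inner product replaced by its estimate.

**Algorithm 1.** For each non-exit block $u$, perform the following steps.

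1. Let $A$ consist of the successors of $u$ that have a positive count in at least half of the profiles. All sums below range over $A$.
2. If a quantity needed in step 3 is undefined, or if $[r_b,r_b]\le0$ for some $b\in A$, set $x=0$ and go to step 4.
3. Let $x\ge0$ minimize
$$\hat J(x)=d\,\Big|\sum_ax_a-\hat g(u)\Big|+\sum_b|\hat F_b(x)|$$
subject to $\sum_ax_a\le2\hat g(u)$, and $x_a\,[\alpha^\pm_{ab},\alpha^\pm_{ab}]\le6$ for all $a,b\in A$.
4. Set $f(u,a)=x_a$ for $a\in A$, and $f(u,a)=0$ for the other successors.

The last constraints in step 3 come from Lemma 3.6(iii). They stop a candidate from putting much weight on a noisy coefficient. For constant $d$, the algorithm takes $O(k)$ arithmetic operations per block after preprocessing the graph.

**Theorem 4.1.** *Let $G$ be reducible with out-degree at most $d$ and no dangling blocks. For all $Q,\lambda,p,k$, the output of Algorithm 1 satisfies*
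$$\mathbb E\big[1-\mathrm{ov}(f,g)\big]\le\frac{\mathbb E\|f-g\|}{\|g\|}=O\left(\frac{d\rho}{p\sqrt k}+d\chi\right).$$

If a valid flow is required, replace $f$ by a nearest flow in $\ell_1$. This at most doubles the error, because $g$ is a flow. Adding an arbitrarily small flow that is positive on all jumps then ensures connectivity.

### 4.2 Estimating the Inner Products

Call a block *visible* if $\Pr[w(v)>0]\ge1/4$. This probability is at most $pg(v)$ and at most $\lambda\pi(v)$. By (1), a visible block therefore satisfies
$$\frac1{pg(v)}\le4,\qquad K(v,v)\le4 .$$
A warm block is visible: counting only the first visit of each call gives $\Pr[w(v)>0]\ge1-e^{-2}>3/4$.

For distinct visible blocks $u,v$ and $\alpha=e_u-e_v$, put
$$\nu_\alpha^2=|\alpha|^2+\frac1{pg(u)}+\frac1{pg(v)} .$$
Then $\nu_\alpha^2\le24$. Lemma 3.1 gives $\operatorname{Var}Y_\alpha\le\nu_\alpha^2\le2|\alpha|^2/p$. Note also that $\mathbb EY_\alpha=0$.

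**Lemma 4.2.** *For such $u,v,\alpha$, we have $\mathbb EY_\alpha^4=O(\nu_\alpha^4)$ and $\mathbb EY_u^4=O(1)$.*

*Proof.* We use a Feynman–Kac calculation; compare Fitzsimmons and Pitman [1999]. For $z$ near zero, set
$$y_u=1+p\big(e^{z/(pg(u))}-1\big),\qquad y_v=1+p\big(e^{-z/(pg(v))}-1\big),$$
and $y_x=1$ for all other blocks. Let $\Gamma(x)$ be the expected product of the values $y$ along a walk from $x$. Conditioning on the first step gives $\Gamma=\operatorname{diag}(y)(Q\Gamma+\mathbf 1-Q\mathbf 1)$. Equivalently,
$$\Gamma=\mathbf 1+K\operatorname{diag}(c)\Gamma,\qquad\text{where }c_x=g(x)(1-1/y_x).$$

The number of calls is Poisson, so by (1),
$$\log\mathbb Ee^{zY_\alpha}=\lambda(\Gamma(s)-1)=c_u\Gamma(u)+c_v\Gamma(v).$$
Solving the two equations for $\Gamma(u)$ and $\Gamma(v)$ yields
$$\log\mathbb Ee^{zY_\alpha}=\frac{c_u+c_v-\kappa c_uc_v}{1-K_{uu}c_u-K_{vv}c_v+Dc_uc_v},\tag{4}$$
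where $\kappa=|\alpha|^2/2$ and $D=K_{uu}K_{vv}-K_{uv}K_{vu}$.

By (1), the differences $K_{uu}-K_{uv}$, $K_{uu}-K_{vu}$, $K_{vv}-K_{uv}$, and $K_{vv}-K_{vu}$ are nonnegative. They form two pairs that each sum to $\kappa$. Consequently $|K_{uu}-K_{vv}|\le\kappa$, and
$$0\le D=K_{uu}(K_{vv}-K_{uv})+K_{uv}(K_{uu}-K_{vu})\le4\kappa .$$

Let $z$ be complex with $|z|\le\eta/\nu_\alpha$, for a small absolute constant $\eta$. Then $|z|\nu_\alpha^2\le5\eta$, and
$$c_u=z+O(|z|^2\nu_\alpha^2),\qquad c_v=-z+O(|z|^2\nu_\alpha^2).$$
The numerator of (4) is $O(|z|^2\nu_\alpha^2)$. Its denominator is $1+O(|z|\nu_\alpha^2+|z|^2\nu_\alpha^2)$. So the right side is analytic and bounded by a constant on this disc.

Cauchy's estimate now bounds the fourth cumulant of $Y_\alpha$ by $O(\nu_\alpha^4)$. Together with the bound on the variance, this proves the first claim. For $Y_u$, put $c_v=0$. The function $c_u/(1-K_{uu}c_u)$ is analytic and bounded on a disc of constant radius, and the same argument applies. □

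Define the relative error
$$\xi(\alpha,\beta)=\frac{\big|[\alpha,\beta]-\langle\alpha,\beta\rangle\big|}{|\alpha|\,|\beta|}.$$
We set it to zero if either vector is zero, and otherwise to infinity if the estimate is undefined.

**Lemma 4.3.** *If each of $\alpha,\beta$ is a difference of two unit vectors at visible blocks, then $\mathbb E\min\{1,\xi(\alpha,\beta)^2\}=O(1/(p^2k))$.*

*Proof.* Assume that both vectors are nonzero. Write $\|\cdot\|_k$ for the root mean square over the $k$ profiles. Let $t_v=\hat g(v)/g(v)$, which is the sample mean of $Y_v$.

By Lemma 4.2 and Chebyshev's inequality, the following hold outside an event of probability $O(1/k)$. For each of the at most four blocks involved, $|t_v-1|\le1/2$ and $\|Y_v\|_k=O(1)$. In addition, $\|Y_\alpha\|_k\le2\nu_\alpha$ and $\|Y_\beta\|_k\le2\nu_\beta$. We discard the exceptional event and bound three errors in mean square.

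First, the sample mean of $Y_\alpha Y_\beta$ estimates $\operatorname{Cov}(Y_\alpha,Y_\beta)$ without bias. Its variance is $O(\nu_\alpha^2\nu_\beta^2/k)$ by Lemma 4.2.

Second, for $\alpha=e_u-e_v$ we have
$$\hat Y_\alpha-Y_\alpha=\Big(\frac1{t_u}-1\Big)Y_\alpha-\frac{t_u-t_v}{t_ut_v}\,Y_v .$$
Thus $\|\hat Y_\alpha-Y_\alpha\|_k=O(|t_u-1|\nu_\alpha+|t_u-t_v|)$. The difference $t_u-t_v$ is the sample mean of $Y_\alpha$. This bound is therefore $O(\nu_\alpha)$, and its mean square is $O(\nu_\alpha^2/k)$. The same holds for $\beta$. By Cauchy–Schwarz, replacing $Y$ by $\hat Y$ causes a mean square error of $O(\nu_\alpha^2\nu_\beta^2/k)$.

Third, replacing $g$ by $\hat g$ changes each nonzero term of the diagonal correction by at most
$$\frac{2|t_v-1|}{pg(v)}\le2|t_v-1|\,\nu_\alpha\nu_\beta .$$
This has mean square of the same order.

The lemma follows from $\nu_\alpha^2\nu_\beta^2\le4|\alpha|^2|\beta|^2/p^2$. □

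### 4.3 Error Analysis

*Proof of Theorem 4.1.* Let $\mathrm{err}(u)=\sum_a|f(u,a)-g(u,a)|$, where $a$ ranges over all successors of $u$. We always have $\mathrm{err}(u)\le g(u)+2\hat g(u)$. Cold blocks therefore contribute at most $3\chi\|g\|$ in expectation.

Fix a warm non-exit block $u$. Let $A^*$ be its set of visible successors, and put
$$S_u=\sum_{(u,b)\in E}\sqrt{g(u)g(b)}\ \ge\ g(u).$$
For $a,b\in A^*$, the vectors $\alpha^\pm_{ab}$ and $r_b$ involve only $u$, members of $A^*$, and headers of regions containing $u$. For $r_b$, note that the jump $(u,b)$ forces $u$ into the region created by merging $b$. These headers dominate $u$, so they are warm. Thus Lemma 4.3 applies to all these vectors.

*The good event.* Let $\Omega$ be the event that:

- $A$ is contained in $A^*$ and contains every warm successor;
- $|\hat g(u)-g(u)|\le g(u)/2$;
- $\xi\le1/2$ for all pairs $(\alpha^\pm_{ab},r_b)$, $(\alpha^\pm_{ab},\alpha^\pm_{ab})$, and $(r_b,r_b)$ with $a,b\in A^*$.

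By Chebyshev's inequality and Lemma 4.3, $\Omega$ fails with probability $O(d^2/(p^2k))$. A probability is at most its square root, so this is also $O(d/(p\sqrt k))$. Moreover,
$$\mathrm{err}(u)\le3g(u)+2|\hat g(u)-g(u)|,\qquad\mathbb E|\hat g(u)-g(u)|=O\big(g(u)/\sqrt k\big).$$
The complement of $\Omega$ therefore contributes $O(dS_u/(p\sqrt k))$ to $\mathbb E\,\mathrm{err}(u)$. From now on, assume that $\Omega$ holds.

*Comparing the objectives.* Every feasible $x$ satisfies $x_a\le3g(u)$ and $x_a|\alpha^\pm_{ab}|^2\le12$. Hence $x_a|\alpha^\pm_{ab}|\le6\sqrt{g(u)}$. Lemma 3.1 gives $1/|r_b|\le\sqrt{g(b)}$. Comparing the numerators in (3), we obtain
$$\left|\frac{[r_b,r_b]}{|r_b|^2}\hat F_b(x)-F_b(x)\right|\le\zeta_b:=6\sqrt{g(u)g(b)}\sum_{a\in A^*}\big(\xi(\alpha^-_{ab},r_b)+\xi(\alpha^+_{ab},r_b)\big).$$
The factor in front of $\hat F_b$ lies in $[1/2,3/2]$.

Define $J$ as $\hat J$, with $g(u)$ and $F_b$ in place of their estimates, and let
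$$Z=d\,|\hat g(u)-g(u)|+\sum_{b\in A^*}\zeta_b .$$
Then every feasible $x$ satisfies
$$J(x)\le\tfrac32\hat J(x)+Z,\qquad\hat J(x)\le2\big(J(x)+Z\big).\tag{5}$$
Lemma 4.3 gives $\mathbb E[Z\mathbf 1_\Omega]=O(dS_u/(p\sqrt k))$.

*Comparing the solutions.* Let $x^\circ=(g(u,a))_{a\in A}$, and let $\gamma$ be the total true count of the jumps from $u$ to successors outside $A$. The vector $x^\circ$ is feasible by Lemma 3.6(iii). Parts (i) and (ii) of that lemma give $|F_b(x^\circ)|\le\gamma$, so $J(x^\circ)\le2d\gamma$. By (5), the minimizer $x$ satisfies
$$J(x)\le3J(x^\circ)+4Z\le6d\gamma+4Z .$$

Put $\delta=x-x^\circ$. Lemma 3.6(i) gives
$$\sum_a\delta_a\varphi_b(a)=\varphi_b(u)\sum_a\delta_a-F_b(x)+F_b(x^\circ).$$
The absolute values of these expressions, summed over $b\in A$, total at most $J(x)+J(x^\circ)$. Lemma 3.7 now yields
$$\mathrm{err}(u)\le2\big(J(x)+J(x^\circ)\big)+\gamma\le17d\gamma+8Z .$$

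On $\Omega$, the quantity $\gamma$ counts only jumps into cold blocks, and the counts of all such jumps sum to at most $\chi\|g\|$. Also $\sum_uS_u\le\rho\|g\|$. Summing over $u$ completes the proof. □

### 4.4 A Matching Lower Bound

For $m\ge1$, let $G_m$ be a complete binary tree with root $s$ and $n=2^m$ leaves, in which every leaf jumps to both of two exits $t_+$ and $t_-$. The graph $G_1$ is the example from the introduction.

**Theorem 4.4.** *Let $\lambda\ge2n/p^2$. For every $k$ and every estimator $f$ from $k$ profiles, there are branch probabilities on $G_m$ with $\chi=0$ and $\rho=\sqrt2\,(m+\sqrt n)/(m+1)$ such that*
$$\mathbb E\big[1-\mathrm{ov}(f,g)\big]\ge\min\left\{\frac1{16(m+1)},\ \frac{\rho}{192\,p\sqrt k}\right\}.$$

Thus, for $\varepsilon<1/(16(m+1))$, expected overlap $1-\varepsilon$ requires $\Omega(\rho^2/(p\varepsilon)^2)$ profiles. This matches Theorem 4.1 for $d=2$.

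*Proof.* Make all branches of the tree fair. Name the pairs of sibling leaves $u_i^+,u_i^-$, for $1\le i\le n/2$. For signs $\sigma,\tau$ and parameters $|\theta_i|\le1/4$, set
$$Q(u_i^\sigma,t_\tau)=\frac{1+\sigma\tau\theta_i}2 .$$
The expected block counts do not depend on $\theta$. All blocks are warm, $\|g\|=\lambda(m+1)$, and $\rho$ has the stated value, which is at most $3\sqrt n/(m+1)$.

*Side information.* Generate a call by choosing its pair $i$ uniformly, and then declaring it *free* or *tied* with equal probabilities. A free call has independent uniform signs $\sigma,\tau$. A tied call has signs with probabilities $(1+2\theta_i\sigma\tau)/4$. This reproduces $Q$.

Reveal to the estimator the number of calls and, for each call, its pair, its type, and which of its steps were recorded. The distribution of this side information does not depend on $\theta$. Let $U_j$ be the sum of $\sigma$ over the calls of pair $j$ whose leaf is recorded. Let $W$ be the sum of $\tau$ over all calls whose exit is recorded. Together with the side information, these sums determine the profile. It suffices to prove the bound for these richer data.

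*Fisher information.* Fix $i$ and condition on the side information. Define three counts:

- $q$, the number of tied calls of pair $i$ with both leaf and exit recorded;
- $m_1$, the number of free calls of pair $i$ with a recorded leaf;
- $m_2$, the number of free calls with a recorded exit.

Each sign on its own is uniform, so only the $q$ tied calls carry dependence on $\theta_i$. Suppose $q>0$, and let $(\sigma,\tau)$ be the signs of one of them. By exchangeability, the score for $\theta_i$ is $q$ times the conditional expectation, given the data, of $2\sigma\tau/(1+2\theta_i\sigma\tau)$.

Let $U'$ be $\sigma$ plus the $m_1$ free leaf signs, and let $W'$ be $\tau$ plus the $m_2$ free exit signs. The data are a function of $U'$, $W'$, and other signs that are independent of those just listed. By Jensen's inequality, conditioning on $(U',W')$ instead of the data can only increase the second moment.

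Let $\mathbb E_0$ denote expectation when $\sigma$ and $\tau$ are independent. By symmetry,
$$B:=\mathbb E_0[\sigma\tau\mid U',W']=\frac{U'W'}{(m_1+1)(m_2+1)},\qquad\mathbb E_0B^2=\frac1{(m_1+1)(m_2+1)} .$$
The true distribution of $(U',W')$ has density $1+2\theta_iB\ge1/2$ with respect to this reference distribution. The conditional Fisher information is therefore at most
$$q^2\,\mathbb E_0\frac{4B^2}{1+2\theta_iB}\le\frac{8q^2}{(m_1+1)(m_2+1)} .$$

The variables $q,m_1,m_2$ are Poisson with means $\lambda p^2/n$, $\lambda p/n$, and $\lambda p/2$, and $q$ is independent of $(m_1,m_2)$. Since $\mathbb Eq\ge1$, we have $\mathbb Eq^2\le2(\mathbb Eq)^2$. A Poisson variable $X$ with mean $\mu$ satisfies
$$\mathbb E\frac1{(X+1)^2}\le\mathbb E\frac2{(X+1)(X+2)}\le\frac2{\mu^2}.$$
By Cauchy–Schwarz, the Fisher information about $\theta_i$ in one profile is at most
$$8\cdot2\Big(\frac{\lambda p^2}n\Big)^2\cdot\frac{4n}{(\lambda p)^2}=\frac{64p^2}n .$$

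*From testing to estimation.* We finish with Assouad's argument [Tsybakov 2009]. Put $\eta=\min\{1/4,\sqrt n/(16p\sqrt k)\}$, and choose $\theta$ uniformly from $\{-\eta,\eta\}^{n/2}$.

The $\ell_1$ norm of the derivative of a distribution is at most the square root of its Fisher information. Flipping one coordinate of $\theta$ therefore changes the distribution of all the data by at most $8\eta p\sqrt{k/n}\le1/2$ in total variation.

The same flip moves $g/\|g\|$ by $4\eta/(n(m+1))$ in $\ell_1$ on the four jumps out of that pair. Every estimator thus has average normalized error at least $\eta/(n(m+1))$ on these jumps. Summing over the $n/2$ pairs and halving gives
$$\mathbb E\big[1-\mathrm{ov}(f,g)\big]\ge\frac{\eta}{4(m+1)} .$$
Some value of $\theta$ attains at least this average, and the theorem follows. □

## 5 RELATED WORK

Using second moments to resolve an underdetermined traffic problem goes back to the network tomography of Vardi [1996]; see also Singhal and Michailidis [2007]. There one infers traffic volumes from link counts, given the routing. Here the routing is the unknown, and it may contain loops. Kumar et al. [2015] and Maystre and Grossglauser [2017] infer transitions from node totals alone, by assuming a choice model with one parameter per node.

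Bernstein and Sheldon [2016] estimate a Markov chain from moments of noisy aggregate counts, including binomially sampled ones. They observe a population at consecutive steps, so a lagged covariance exposes the transitions. Our counts are summed over entire calls, and no lag is available.

The form $\langle\cdot,\cdot\rangle$ is essentially the commute-time geometry of Doyle and Steiner [2011]. For reversible chains, commute times determine the weighted graph up to scale by a matrix inversion; see Hoskins et al. [2018] and the references there. Theorem 3.3 is a directed counterpart in which reducibility replaces reversibility.

The closest identifiability result that we know is by Pemmasani [2026]. It shows that the full law of the occupation times of an irreducible chain determines the chain up to finitely many reversals of a specified kind. Time reversal is also the obstruction in Theorem 3.5. Our positive results use only two moments, and on reducible graphs they leave no ambiguity.

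Two further ideas are borrowed. Viewing the reduction of a flow graph as Gaussian elimination is standard in data-flow analysis [Ryder and Paull 1986]. The record process in Lemma 3.7 is the ladder construction behind triangular factorizations of stochastic matrices [Heyman 1995]. To our knowledge, the recovery of jump counts on reducible graphs from covariances, and its sample complexity, have not been studied before.

## 6 DISCUSSION AND CONCLUSION

Adding profiles together discards information. In our model, keeping their covariances determines all jump counts of a reducible function. With bounded degrees and long enough profiles, the number of profiles needed depends only on the sampling rate and the accuracy. The required length of each profile does depend on the function, through $\chi$.

From a practical point of view, the results have two limitations. First, the factor $1/p^2$ is unavoidable in the worst case. The method is therefore suited to exact block counters and high sampling rates, rather than to sparse hardware sampling. Second, real branches are correlated and workloads differ between machines, and we have not evaluated the estimator on real programs. Some independence assumption is necessary. If the five-block example is the body of a loop that always runs twice, visiting each of $u,u',t,t'$ once, then the block counts do not reveal how the four blocks are paired.

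From a theoretical point of view, two questions remain open. For large switches, our bound on the number of profiles has a factor $d^2$ that the lower bound does not explain. In addition, Theorem 3.5 concerns classes of graphs, and we do not characterize the individual irreducible graphs on which two moments suffice.
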